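# Pricing and Resource Allocation from Profit Feedback: Binomially Many Pieces and Tight Regret at Fixed Inventory

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts one price to $n$ consumers with noisy linear demand and serves them from $m$ suppliers through a transportation program. Xu et al. (2025) proposed cutting the price range into $mn+1$ intervals of convex loss, running a bandit agent in each, and stated an $\tilde O(\sqrt{Tmn})$ regret bound. We show that, for a fixed inventory, the number of intervals needed in the worst case is exactly $M=\binom{m+n}{m}$, and that this number governs regret. Suppose the inventory is fixed, prices lie in $[1/2,1]$, and only the realized profit is observed. For $m\ge2$ and $n\ge\max\{m,9\}$, the minimax regret is $\tilde\Theta(\min\{\sqrt{MT},T^{2/3}\})$ at every horizon. For large $T$, the rate $\sqrt{MT}$ persists when the seller also sees total sales and chooses cost-free inventories within capacities. The lower bounds do not apply to a seller who sees the demand vector.

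## 1 Introduction

In *dynamic pricing* with bandit feedback, the shape of the profit curve determines the cost of learning. A concave curve allows $\tilde O(\sqrt T)$ regret (Agarwal et al., 2011), whereas a Lipschitz curve can force regret of order $T^{2/3}$ (Kleinberg, 2004).

*Resource allocation* produces curves between these two cases, because the optimal shipping plan changes with the price. Xu et al. (2025) proposed to exploit this structure. They cut the price range at the $mn$ supply costs, assign a convex-bandit agent to each interval, and let a meta-algorithm choose among the agents. We ask how far this approach can go. How many intervals are needed, and can any learner avoid paying for all of them?

**Problem Setting.** For inventories $I\in\mathbb R_+^m$, demands $D\in\mathbb R_+^n$ and supply costs $C_{ij}\ge0$, the profit at price $p$ is

$$
\Pi(I,p,D)=\max_{X\ge0}\Big\{\sum_{i,j}(p-C_{ij})X_{ij}:\ \sum_jX_{ij}\le I_i,\ \sum_iX_{ij}\le D_j\Big\}.
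$$

This is $-g$ in the notation of Xu et al. (2025). We study the following interaction.

> **Pricing from Profit Feedback.** The inventory $I$ is fixed and is replenished every period. For $t=1,\dots,T$:
> 1. The seller posts $p_t\in[1/2,1]$.
> 2. A demand $D_t$ is realized and allocated optimally.
> 3. The seller observes $\Pi(I,p_t,D_t)$.

Once the inventory is fixed, this is all the information that the agents of Xu et al. use. Appendix B.2 shows that no finite partition computed from the known data works when a costly inventory is re-optimized at each price.

**Assumptions.**

1. Demand is $D_t=a-bp_t+N_t$, where $b\ge0$ and the vectors $N_t$ are i.i.d. with mean zero. Their coordinates may be dependent.
2. We have $\|I\|_1\le1$ and $\|b\|_1\le1$. Almost surely, demand lies in $[0,1]^n$ at every price in $[0,1]$.
3. The seller knows $C$, $I$ and $T$, but not $a$, $b$ or the noise law.

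**Goals and Metrics.** Let $F(p)=\mathbb E\,\Pi(I,p,a-bp+N_t)$. The regret of a policy is $T\max_pF(p)-\mathbb E\sum_tF(p_t)$. For each network $(C,I)$, take the minimax regret over demand models. Let $\mathcal R_T(m,n)$ be the supremum of this value over $m\times n$ networks. Throughout,

$$M:=\binom{m+n}{m}.$$

### 1.1 Summary of Results

1. **The exact number of pieces.** At fixed inventory, $M$ intervals of concave profit always suffice, and an explicit network needs all of them (Theorem 2.1). The count $mn+1$ consists of the first two terms of
$$M=1+mn+\tbinom m2\tbinom n2+\tbinom m3\tbinom n3+\cdots.$$
2. **Tight regret.** In the setting above, with $m\ge2$ and $n\ge\max\{m,9\}$, we have $\mathcal R_T=\tilde\Theta(\min\{\sqrt{MT},T^{2/3}\})$ (Theorem 3.1). Networks with $O(\log T)$ nodes already force the Lipschitz rate, up to logarithms. Hence no bound $\mathrm{poly}(m,n)\,T^{\alpha}$ with $\alpha<2/3$ is possible under profit feedback.
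3. **Joint decisions.** For the same $m,n$ and large $T$, observing total sales and choosing cost-free inventories within capacities does not reduce the factor $\sqrt M$ (Theorem 3.2).

## 2 Construction

We begin with the structural result.

**Theorem 2.1 (Number of pieces).** *Let $m,n\ge1$.*

*(a) For every cost matrix, $[0,1]$ can be cut into at most $M$ intervals, depending only on $C$, such that $F$ is concave on each for every fixed inventory and demand model satisfying the assumptions.*

*(b) There is an instance whose expected profit $F$ cannot be cut into fewer than $M$ concave pieces on $[0,1]$.*

### 2.1 Overview: Counting, Swapping and Splitting

**Counting.** Selling one more unit may require rerouting earlier shipments along an alternating path. The profit has a convex kink at the net cost of that path. For the costs

$$
G_{ij}=\sum_{l=i}^m\binom{j+l-1}{l}, \tag{1}
$$

these net costs run through $1,2,\dots,M-1$ as the demand varies. For example, $m=n=2$ gives $G=\begin{pmatrix}2&5\\1&3\end{pmatrix}$. With unit inventories and demands, the profit is $(p-1)^++(p-4)^+$, although $4$ is not a supply cost.

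**Swapping.** We must hide which kink is present. Take two equally likely demand scenarios whose profits are lines crossing at a chosen price. Replace them by scenarios whose profits are the maximum and the minimum of those lines. This creates a convex and a concave kink, yet leaves the law of the profit unchanged at every price.

**Splitting.** We then move some probability from the hidden convex kink to its two neighbors. The expected profit gains a narrow peak, which the seller must find among $\Omega(M)$ candidates.

Appendix C gives the network and a matching algorithm.

## 3 Regret Analysis

Below, $c,c'>0$ are absolute constants.

**Theorem 3.1 (Regret).** *For $m\ge2$, $n\ge\max\{m,9\}$ and $T\ge2$,*

$$
c\min\Big\{\sqrt{MT},\ \big(T/\log T\big)^{2/3}\Big\}\ \le\ \mathcal R_T(m,n)\ \le\ c'\min\Big\{\sqrt{MT}\,\log^{5/2}T,\ T^{2/3}\Big\}.
$$

*The upper bound holds for all $m,n\ge1$. The lower bound holds even if $b$ is known.*

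For the second theorem, treat $I$ as a vector of capacities. In each period the seller chooses any $p_t\in[0,1]$ and any inventory $0\le I_t\le I$, at no inventory cost. The seller observes the profit and the total quantity sold, with ties broken toward the smallest quantity. Let $\mathcal R_T^+(m,n)$ be the corresponding minimax regret against the best inventory and price.

**Theorem 3.2 (Joint decisions).** *For $m\ge2$ and $n\ge\max\{m,9\}$, there is $T_0(m,n)$ such that all $T\ge T_0(m,n)$ satisfy*

$$c\sqrt{MT}\le\mathcal R_T^+(m,n)\le c'\sqrt{MT}\,\log^{5/2}T.$$

*Proof Sketch.* For the upper bounds, we run a convex-bandit agent on each interval of Theorem 2.1 and discard inferior intervals. For the lower bound in Theorem 3.1, we use $K$ equally spaced kinks. Splitting one of them creates a peak of any height $\Delta\lesssim1/(m^2K)$. A price on the peak yields $O(\Delta^2)$ information about it, and any other price yields $O(\Delta^2/K)$. The regret is therefore at least of order $\min\{T/(m^2K),\sqrt{KT}\}$. For Theorem 3.2, we arrange that every substantially more informative action is strictly suboptimal. Appendices D and F give the full proofs. ■

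## A Related Works

**Pricing and Allocation.** The model, and the idea of coordinating convex-bandit agents across price intervals, are due to Xu et al. (2025). Their revised paper replaces that algorithm with one that reuses observed demand vectors across prices. For suppliers of bounded capacity, it proves $\tilde O((m^{3/2}+n)\sqrt T)$ regret and an $\Omega(\min\{m,n\}\sqrt T)$ lower bound. The latter becomes $\Omega(\sqrt T)$ when the usable inventory is normalized to one. We know of no earlier exponential lower bound for this model under profit feedback.

**Multimodal Pricing.** Wang et al. (2021), Chen et al. (2023) and Gong et al. (2026) prove lower bounds above $\sqrt T$ for nonparametric demand curves. Cesa-Bianchi et al. (2019) obtain regret of order $\sqrt{KT}$ for $K$ unknown buyer valuations. In our instances, demand is linear with known slopes, and the number of candidate peaks is exponential in the number of nodes. Our final testing step is the standard one of Auer et al. (2002).

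**Parametric Flows.** Zadeh (1973) and Disser and Skutella (2013) use exponentially large capacities to obtain exponentially many augmenting-path costs in one network. In our counting network, each demand vector creates at most $m$ kinks, and the large count comes from varying the demand. The upper count $M$ is closely related to the binomial vertex count for dual transportation polyhedra (Balinski and Russakoff, 1984). Our tight example combines Monge costs (Hoffman, 1963) with the combinatorial number system (Knuth, 2011).

## B Problem Setup

### B.1 Fixed Inventory

Linear programming duality gives

$$
\Pi(I,p,D)=\min\{\langle\lambda,I\rangle+\langle\eta,D\rangle:\ \lambda,\eta\ge0,\ \lambda_i+\eta_j\ge p-C_{ij}\}. \tag{2}
$$

For $p\le1$, the profit is $1$-Lipschitz in $D$ in the $\ell_1$ norm, and it is $\|I\|_1$-Lipschitz in $p$. Thus $F$ is $2$-Lipschitz, and realized profits lie in $[0,1]$.

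For $A\subseteq[m]$ and $B\subseteq[n]$, let $\mu_r(A,B)$ be the least cost of a matching with $r$ edges in $A\times B$. Call

$$\mu_r(A,B)-\mu_{r-1}(A,B),\qquad |A|=|B|=r\ge1,$$

a *breakpoint*. There are at most $\sum_{r\ge1}\binom mr\binom nr=M-1$ breakpoints.

**Lemma B.1.** *For almost every $N$, the function $p\mapsto\Pi(I,p,a-bp+N)$ is concave on every subinterval of $[0,1]$ whose interior contains no breakpoint.*

The proof is in Appendix F.1. Taking expectations gives Theorem 2.1(a).

### B.2 Optimized Inventory

The example in Section 2.1 contradicts Lemma B.3 of Xu et al. (2025), which uses only the breakpoints with $r=1$. Their Lemma B.4 asserts convexity on the same intervals for $W(p)=\min_I\{\langle\gamma,I\rangle-\mathbb E\,\Pi\}$, where $\gamma$ is the inventory cost.

That assertion cannot be repaired by adding breakpoints. Take $m=n=1$, $C=0$, $b=0$, $\gamma=4/5$ and Bernoulli($\pi$) demand. Then $W(p)=-(\pi p-4/5)^+$, whose kink moves with the unknown $\pi$. For $\pi=1$ and prices in $[0,1]$, their agent obtains the estimate $0$ at $1/4$, $1/2$ and $3/4$ forever. It never tries a higher price, so its regret is at least $T/5$. Their revised algorithm does not use this partition.

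## C Construction Details

### C.1 The Counting Network

Put $f_l(j)=\binom{j+l-1}{l}$ for $l\ge1$ and $j\ge0$. This is nondecreasing in both arguments, and $f_l(0)=0$. For $0\le j_1\le\dots\le j_m\le d$, define

$$\operatorname{rank}(j_1,\dots,j_m)=\sum_{l=1}^m f_l(j_l).$$

This counts the $m$-subsets of $\{0,\dots,m+d-1\}$ that precede $\{j_l+l-1:l\in[m]\}$ in colexicographic order. Hence rank is a bijection onto $\{0,\dots,\binom{m+d}{m}-1\}$.

**Lemma C.1.** *Use the costs (1) and unit inventories. Place units of demand at consumers $j_1\le\dots\le j_s$, where $s\le m$. The least cost $\mu_r$ of shipping $r\le s$ units is attained by the last $r$ suppliers, and*

$$
\kappa_r:=\mu_r-\mu_{r-1}=\operatorname{rank}(0,\dots,0,j_1,\dots,j_r).
$$

*The $\kappa_r$ are nondecreasing, and the profit is $\sum_{r=1}^s(p-\kappa_r)^+$.*

The proof is in Appendix F.2.

*Proof of Theorem 2.1(b).* Take $b=0$ and draw a nondecreasing tuple in $\{0,\dots,n\}^m$ uniformly. Place one unit of demand at each nonzero entry. Every realized profit is convex, and a tuple of rank $k\ge1$ gives a strict kink at $k$. The expected profit therefore has strictly convex kinks at $1,\dots,M-1$. Divide prices and costs by $M$ and quantities by $m$. ■

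### C.2 The Hard Network

Fix $m\ge2$, $n\ge9$ and an integer $K$ with $9\le K\le\binom{m+n-6}{m}$. Set

$$h=1/K,\qquad S=12m,\qquad P=3S+3,\qquad \sigma=12m^2.$$

Note that $P+1<2\sigma$. We work with prices $p\le P+1$ and write $x=p-P$.

Supplier $1$ holds $S+3$ units, and every other supplier holds one. The $n$ consumers are as follows.

- *Counting consumers* $j=0,\dots,n-6$ have costs $hG_{ij}+P\,\mathbf 1\{i=1\}$.
- Two *market consumers* are served by supplier $1$, at costs $0$ and $P/2$.
- Consumers $e,o_1,o_2$ are served by supplier $m$, at costs $2,3,P$.

All other arcs have the prohibitive cost $2P$. Only $e$ responds to price. Its demand is $1+\rho-x$, where $\rho\in[0,1]$ may be random.

A *scenario* consists of a type from the table and two numbers $|y|\le3$ and $|z|\le3\sigma$. The total market demand is $v+y$. It is split between the two market consumers so that serving all of it costs $6\sigma-z+\omega$. Unlisted demands are zero. In the last row, $0\le k<K$ and $\mu_{m-1}$ is as in Lemma C.1.

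| Type | $\rho$ | Other demand | $v$ | $\omega$ | Shape $s(x)$ |
|---|---|---|---|---|---|
| Flat | $1$ | none | $S-1$ | $-2$ | $0$ |
| Rise | $1$ | none | $S$ | $P-2$ | $x$ |
| Fall | $0$ | one unit at $o_2$ | $S-1$ | $-2$ | $-(P-2)x^+$ |
| $\mathrm{Min}_\rho$ | $\rho$ | one unit at $o_1$ | $S$ | $P-2+\rho$ | $\min\{0,x-\rho\}$ |
| $\mathrm{Max}_k$ | $1$ | the $m$ units of the tuple of rank $k$ | $S-m+1$ | $-h\mu_{m-1}$ | $\max\{0,x-kh\}$ |

**Lemma C.2.** *Every scenario is well defined. For $(P+1)/2\le p\le P+1$, its profit is*

$$(S+y)p-6\sigma+z+s(x). \tag{3}$$

*In type $\mathrm{Max}_k$, every optimal allocation at these prices exhausts suppliers $2,\dots,m$. If also $0<x<1$ and $x\ne kh$, it sells $S+y+\mathbf 1\{x>kh\}$ units.*

The proof is in Appendix F.3.

Any law on scenarios defines a linear demand model with i.i.d. additive noise, and all these models share one slope vector. Dividing prices and costs by $P+1$ and quantities by $2P$ makes the assumptions of Section 1 hold. The price range of Lemma C.2 becomes $[1/2,1]$, and profits are divided by

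$$2P(P+1)\le250\sigma. \tag{4}$$

### C.3 A Matching Algorithm

We use the following consequence of the one-dimensional result of Agarwal et al. (2011). Suppose rewards lie in $[0,1]$ and their mean is concave and $2$-Lipschitz on a subinterval of $[0,1]$. Then their algorithm has expected regret at most $\Gamma\sqrt\tau$ over $\tau\le T$ rounds, where $1\le\Gamma=O(\log^{3/2}T)$.

> **Algorithm 1: Elimination over intervals.** Start with the intervals of Theorem 2.1(a), restricted to the allowed prices. Let $R=\lceil8\log T\rceil$. For $\tau=1,2,4,\dots$, until time runs out:
> 1. On each remaining interval, perform $R$ fresh runs of that algorithm, each of length $\tau$.
> 2. Score the interval by the median of the $R$ average profits.
> 3. Discard intervals scoring more than $32\Gamma/\sqrt\tau$ below the best score.

## D Regret Analysis Details

The theorems follow from three lemmas, proved in Appendices F.4 to F.6.

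**Lemma D.1.** *Algorithm 1 has regret $O(\sqrt{MT}\log^{5/2}T)$ on any price range within $[0,1]$.*

**Lemma D.2.** *For $m,n,K$ as in Appendix C.2 and every $T$,*
$$\mathcal R_T(m,n)\ge c\min\{T/(m^2K),\ \sqrt{KT}\}.$$

**Lemma D.3.** *For the same $m,n,K$ and all sufficiently large $T$, $\mathcal R^+_T(m,n)\ge c\sqrt{KT}$.*

*Proof of Theorems 3.1 and 3.2.* Lemma D.1 gives both upper bounds involving $M$, since full stock is optimal when inventory is free. For the $T^{2/3}$ bound, restrict to $J=\lceil T^{1/3}\rceil$ equally spaced prices. This loses $O(T/J)$, and the policy of Audibert and Bubeck (2009) has regret $O(\sqrt{JT})$ on $J$ arms.

For the lower bounds, let $K_0=\binom{m+n-6}{m}\ge10$. Since $n\ge\max\{m,9\}$,

$$\frac M{K_0}=\prod_{i=0}^5\Big(1+\frac m{n-i}\Big)\le(13/4)^6.$$

Lemma D.3 with $K=K_0$ now proves Theorem 3.2.

For Theorem 3.1, put $L=5+\lceil\log_2T\rceil$ and $K=\min\{K_0,\lfloor(T/L^4)^{1/3}\rfloor\}$. If $K<9$, then $T$ is bounded by an absolute constant, and Lemma D.2 with two suppliers and nine kinks suffices.

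Otherwise, use $\min\{m,L\}$ suppliers and give the others no inventory. This is admissible because, when $m>L$,

$$\tbinom{L+n-6}{L}\ge\tbinom{2L-5}{L-5}\ge2^{L-5}\ge T\ge K.$$

As $K^3\le T/L^4$, we have $T/(L^2K)\ge\sqrt{KT}$. Lemma D.2 therefore gives $c\sqrt{KT}$, which has the required order. ■

## E More Discussions

**The role of feedback.** Our hard instances have known slopes. A seller who saw $D_t$ could compute the profit of every price in every period and achieve $\tilde O(\sqrt T)$ regret. The factor $\sqrt M$ is thus the cost of learning from aggregate figures. We make no lower-bound claim for a seller who sees the whole function $I\mapsto\Pi(I,p_t,D_t)$.

**Remaining cases.** For $m>n\ge9$, Lemmas D.2 and D.3 give $\binom{m+n-6}{m}$ in place of $M$, which leaves a gap polynomial in $m$. The construction does not cover $m=1$. We also leave open the minimax rate under profit feedback when inventory is costly.

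## F Proof Details

### F.1 Proof of Lemma B.1

Fix an interior price $p_0$ and an optimal solution $(\lambda,\eta)$ of (2) there. Join $i$ to $j$ when $\lambda_i+\eta_j=p_0-C_{ij}$.

We claim that no component contains both a supplier with $\lambda_i=0$ and a consumer with $\eta_j=0$. Otherwise, take a simple path between them, with supplier set $A$ and consumer set $B$, both of size $r$. Its odd edges form a matching of size $r$. Its even edges form a matching of size $r-1$ that misses only the two endpoints.

At price $p_0$, both matchings earn $\sum_A\lambda_i+\sum_B\eta_j$. By dual feasibility, no matching in $A\times B$ earns more. Each is therefore cheapest for its size, and

$$rp_0-\mu_r(A,B)=(r-1)p_0-\mu_{r-1}(A,B).$$

This makes $p_0$ a breakpoint, which proves the claim.

Now vary the price. In components containing a consumer with $\eta_j=0$, add $p-p_0$ to every $\lambda_i$. In all other components, add $p-p_0$ to every $\eta_j$. Only positive coordinates move, and tight arcs stay tight. The solution is therefore feasible for $p$ near $p_0$.

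Its objective $\langle\lambda(p),I\rangle+\langle\eta(p),a-bp+N\rangle$ is concave in $p$, because $b\ge0$ and each $\eta_j$ has slope $0$ or $1$. So at every interior price, the profit has a local concave majorant that touches it there.

A continuous function with this property is concave. Suppose it fell below a chord on $[u,u']$. Subtract the chord and add $\varepsilon(p-u)(u'-p)$. For small $\varepsilon>0$, the result has an interior minimum. A strictly concave local majorant touches it at that minimum, which is impossible. ■

### F.2 Proof of Lemma C.1

By integrality, it suffices to consider matchings between suppliers and units of demand. The cost $G_{ij}$ is nonincreasing in $i$ and nondecreasing in $j$. Some cheapest $r$-matching therefore uses the last $r$ suppliers and the first $r$ units.

The difference $G_{ij}-G_{i+1,j}=f_i(j)$ is nondecreasing in $j$, so uncrossing two edges never raises the cost. Hence

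$$\mu_r=\sum_{l=1}^rG_{m-r+l,\,j_l},\qquad \mu_r-\mu_{r-1}=\sum_{l=1}^rf_{m-r+l}(j_l).$$

The last sum is the stated rank. The padded tuples are coordinatewise nondecreasing in $r$, so the $\kappa_r$ are nondecreasing. It follows that $\max_r(rp-\mu_r)=\sum_r(p-\kappa_r)^+$. ■

### F.3 Proof of Lemma C.2

In type $\mathrm{Max}_k$, every $\kappa_r\le k<K$, so $h\mu_{m-1}<m$. Thus $|\omega|\le P$ in all types, and the required market cost lies in $[0,12\sigma]$. Splitting the market demand can produce any cost from $0$ to $P(v+y)/2$. Since $v+y\ge10m$, this upper end is at least $180m^2>12\sigma$. So the scenarios are well defined.

Temporarily drop the inventory constraint of supplier $1$. Both market margins are positive, so the market earns

$$(v+y)p-6\sigma+z-\omega. \tag{5}$$

In the first four types, supplier $m$ serves $e$ first and sends any remainder to $o_1$ or $o_2$. It earns $p-2$ in Flat and Rise, $p-2-(P-2)x^+$ in Fall, and $p-2-(x-\rho)^+$ in $\mathrm{Min}_\rho$. Adding (5) gives (3).

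Consider $\mathrm{Max}_k$. Every counting consumer $j$ with positive demand has $f_l(j)\le f_m(j)\le k$. Hence $hG_{ij}<m$ and $hG_{mj}<1$. The counting demand totals $m$, so some of it is either unserved or served by supplier $1$.

Sending idle stock of a supplier $i\ge2$ to that demand is a strict improvement. For supplier $m$, the gain per unit is at least $\min\{p-1,P\}$, which exceeds its margin $p-2$ at $e$. Every optimum therefore sends all stock of suppliers $2,\dots,m$ to counting consumers.

By integrality and Lemma C.1, some optimum ships either $m-1$ counting units at cost $h\mu_{m-1}$, or $m$ units at cost $P+h\mu_m$. As $\mu_m-\mu_{m-1}=k$, it earns

$$(m-1)p-h\mu_{m-1}+(x-kh)^+.$$

Adding (5) gives (3). This formula does not depend on the demand at $e$. For fixed demand, any optimal sales total is a subgradient of the profit in $p$, which gives the stated sales.

In all types, supplier $1$ ships at most $S+3$ units, so the dropped constraint holds. ■

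### F.4 Proof of Lemma D.1

Consider one run of length $\tau$. Its average profit differs from the maximum of $F$ on its interval by at most $(\Gamma+1)/\sqrt\tau$ in expected absolute value. By Markov's inequality, the difference exceeds $16\Gamma/\sqrt\tau$ with probability at most $1/8$.

By Hoeffding's inequality, the median has such an error with probability at most $e^{-2R(3/8)^2}\le T^{-2}$. At most $T$ medians are computed, so failures contribute at most $1$ to the expected regret.

Without failures, an optimal interval is never discarded, and every survivor of phase $\tau$ is within $64\Gamma/\sqrt\tau$ of optimal. A run of length $\tau$ thus costs $O(\Gamma\sqrt\tau)$ for its choice of interval. It also costs at most $\Gamma\sqrt\tau$ in expectation within that interval, even if it is cut short.

At most $MR(1+\log_2T)$ runs start, and their nominal lengths sum to at most $2T$. The Cauchy–Schwarz inequality bounds the regret by $O(\Gamma\sqrt{TMR\log T})$. ■

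### F.5 Proof of Lemma D.2

We use the units of Appendix C.2 and set $y=0$. Let $\phi(u)=\frac{35}{32}(1-u^2)^3\mathbf 1\{|u|\le1\}$, a twice continuously differentiable density bounded by $2$. Write $\phi_\sigma(z)=\phi(z/\sigma)/\sigma$.

**The reference law.** Under $\nu_0$, the types Flat, Rise and Fall are equally likely, and $z$ is uniform on $[-3\sigma,3\sigma]$. The expected profit is

$$F_0=Sp-6\sigma+\tfrac13\big(x-(P-2)x^+\big). \tag{6}$$

Since $P=3S+3$, it increases for $x\le0$ and is constant on $0\le x\le1$.

**Swapping.** Let $k$ be odd with $1\le k\le K-2$. There are $J\ge\max\{4,K/3\}$ such indices. Put $w=1/72$.

Remove density $w\phi_\sigma(z)$ from Flat and $w\phi_\sigma(z+kh)$ from Rise. Both had density $1/(18\sigma)$, and both retain at least $1/(36\sigma)$. Give density $w\phi_\sigma(z)$ to each of $\mathrm{Max}_k$ and $\mathrm{Min}_{kh}$. As multisets,

$$\{0,\ x-kh\}=\{\max\{0,x-kh\},\ \min\{0,x-kh\}\}.$$

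By (3), the law of the profit is unchanged at every price.

**Splitting.** For $0<\theta\le w/2$, move density $\theta\phi_\sigma$ from $\mathrm{Max}_k$ to each of $\mathrm{Max}_{k-1}$ and $\mathrm{Max}_{k+1}$. Call the resulting law $\nu_k$, and put $\Delta=\theta h$. Its expected profit is

$$F_k=F_0+\theta\,(h-|x-kh|)^+.$$

Every price with $x$ outside $H_k=((k-1)h,(k+1)h)$ therefore loses at least $\Delta$. These windows are disjoint.

**Information.** Let $q_0$ and $q_k$ be the densities of the observed profit minus $(Sp-6\sigma)$. With $t_j=(x-jh)^+$,

$$q_k(u)-q_0(u)=\theta\big[\phi_\sigma(u-t_{k-1})-2\phi_\sigma(u-t_k)+\phi_\sigma(u-t_{k+1})\big].$$

This difference is supported in $[-\sigma,\sigma+1]$, where $q_k\ge1/(36\sigma)$. It vanishes when $x$ is to the left of $H_k$, and it is $O(\theta h/\sigma^2)$ when $x\in H_k$. To the right of $H_k$, the three shifts are equally spaced, so it is $O(\theta h^2/\sigma^3)$. For an absolute constant $c_0$,

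$$\mathrm{KL}(q_0\|q_k)\le\int\frac{(q_0-q_k)^2}{q_k}\le c_0\frac{\Delta^2}{\sigma^2}\big(\mathbf 1\{x\in H_k\}+h\big).$$

**Testing.** Fix a policy. Let $\mathbb P_k$ be the law of its history under $\nu_k$, and let $T_k$ count its visits to $H_k$. The chain rule gives

$$\frac1J\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac{4c_0\Delta^2T}{\sigma^2K}.$$

Choose $\Delta=\min\{wh/2,\ \sigma\sqrt{K/(32c_0T)}\}$, so that this average is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. Hence

$$\frac1J\sum_k\mathbb E_kT_k\le\frac TJ+\frac T4\le\frac T2.$$

Some $\nu_k$ thus forces regret at least $\Delta T/2$. Normalizing by (4) proves the lemma. ■

### F.6 Proof of Lemma D.3

Let $J=\lfloor K/4\rfloor\ge\max\{2,K/6\}$. For $0\le l<J$, put $H_l=[4lh,(4l+3)h]$, with midpoint $x_l$.

**The reference law.** Give probability $1/3$ to Fall and $1/6$ to each of Flat and Rise. Give probability $1/(6J)$ to each $\mathrm{Min}_{x_l}$, and $1/(24J)$ to each $\mathrm{Max}_j$ with $j<4J$. In the Max types, $(y,z)$ has density $\psi(y,z)=\phi(y)\phi_\sigma(z)$. In the other types, it is uniform on $\Omega=[-3,3]\times[-3\sigma,3\sigma]$.

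At full stock and $p\ge(P+1)/2$, the expected profit is

$$F_0-\frac1{6J}\sum_lx_l+\frac1{24J}\sum_l\Big[\sum_{j=4l}^{4l+3}(x-jh)^+-4(x-x_l)^+\Big],$$

with $F_0$ as in (6). The brackets are translates of one another. The $l$-th vanishes outside $H_l$ and has its unique maximum at $x_l$.

The maximum expected profit exceeds $360m^2$. A price below $(P+1)/2$ earns at most $\frac{P+1}2(S+m+2)\le266m^2$, whatever the demand.

At a price $P+x_l$, any shortfall in stock strictly lowers the expected profit. For supplier $1$, this follows from type Rise with $y$ near $3$. For the other suppliers, it follows from Lemma C.2. The optimal actions are therefore exactly the $J$ pairs $\alpha_l=(\text{full stock},\,P+x_l)$.

**Alternatives.** Alternative $l$ changes the probabilities of $\mathrm{Max}_{4l},\dots,\mathrm{Max}_{4l+3}$ by $+\theta,-\theta,-\theta,+\theta$, where $\theta\le1/(48J)$. At full stock and $p\ge(P+1)/2$, this raises the expected profit by $\Delta=\theta h$ at $x_l$ and leaves it unchanged outside $H_l$. Less stock never helps, so every action with $x\notin H_l$ loses at least $\Delta$.

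At any action, the divergence from the reference observation law to the alternative is at most that between the scenario laws. This is at most $192J\theta^2$.

**Information near an optimal action.** Encode the observation as

$$O=(\text{sales}-S,\ \text{profit}-p\cdot\text{sales}+6\sigma).$$

Near $\alpha_{l'}$, supplier $1$ holds at least $S+2$ units. Its constraint is then redundant in Flat, and also in the Max types, where $|y|\le1$. In these types, $O$ equals $(y,z)$ plus a shift that depends only on the type and the action.

At $\alpha_{l'}$, the shift for Flat is zero. The shift $\xi_j$ for $\mathrm{Max}_j$ is $(1,-P-jh)$ if $jh<x_{l'}$, and zero otherwise. All these shifts are continuous at $\alpha_{l'}$. Indeed, the profit is continuous, limits of optimal allocations are optimal, and the optimal sales total at $\alpha_{l'}$ is unique.

The observation laws under alternative $l$ and the reference differ by the signed density

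$$\theta\big[\psi(\cdot-\xi_{4l})-\psi(\cdot-\xi_{4l+1})-\psi(\cdot-\xi_{4l+2})+\psi(\cdot-\xi_{4l+3})\big].$$

At $\alpha_{l'}$, this is zero for $l'<l$, is $O(\theta h/\sigma^2)$ for $l'=l$, and is $O(\theta h^2/\sigma^3)$ for $l'>l$. Each of its four terms is supported in the interior of $\Omega$, because $P+1<2\sigma$. On $\Omega$, type Flat contributes density $1/(216\sigma)$ to both laws.

Since $\psi$ is Lipschitz, each $\alpha_{l'}$ has a relatively open neighborhood, independent of $\theta$, on which $x\in H_{l'}$ and the $\chi^2$ bound gives

$$\mathrm{KL}\le c_1\frac{\Delta^2}{\sigma^2}\big(\mathbf 1\{l=l'\}+h\big)\quad\text{for all }l.$$

Here $c_1$ is an absolute constant.

**Testing.** By compactness, every action outside these neighborhoods loses at least some $\delta>0$ under the reference law, with $\delta$ independent of $T$. If the policy's reference regret is at least $\sigma\sqrt{KT}$, we are done by (4). Otherwise, it takes at most $\sigma\sqrt{KT}/\delta$ such actions in expectation.

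Choose $\Delta=\sigma\sqrt{K/(112c_1T)}$. Then $\theta=O(T^{-1/2})$, so $\theta\le1/(48J)$ for large $T$. Averaged over $l$, the divergence between the laws of the histories is at most

$$\frac{7c_1\Delta^2T}{\sigma^2K}+192J\theta^2\,\frac{\sigma\sqrt{KT}}{\delta}=\frac1{16}+O(T^{-1/2}).$$

For large $T$, this is at most $1/8$, uniformly over such policies. As in Appendix F.5, under some alternative $l$ the expected number of visits to $H_l$ is at most $T/J+T/4\le3T/4$. The regret there is at least $\Delta T/4$, and (4) completes the proof. ■

## G Conclusion

At fixed inventory, the profit of an $m\times n$ transportation network has $\binom{m+n}{m}$ concave pieces in the worst case. Under profit feedback, with $m\ge2$ and $n\ge\max\{m,9\}$, the better of two simple methods is minimax optimal up to logarithms: run one convex-bandit agent per piece, or ignore the structure and use a price grid.
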